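# Instance-optimal K-means clustering with local $d_\chi$-privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local $d_\chi$-privacy allows an untrusted server to sort the users themselves into clusters. We determine how well this can be done on each individual dataset. We give a polynomial-time, one-round protocol in which each of $n$ users with a record in $\mathbb R^d$ sends $O(\log n)$ numbers. On every dataset, its expected K-means cost is within a constant factor of that of the best one-round protocol tailored to the shape of that dataset, plus $O(Kd\log^3 n/\epsilon^2)$. Its privacy budget exceeds the competitor's budget $\epsilon$ by a factor $O(\sqrt{\log\log n})$. With budget $O(\sqrt d\,\epsilon)$, it also competes with every trusted curator of budget $\epsilon$, even one that knows the dataset up to the order of the users. We prove that the factor $\sqrt d$ is necessary and that the additive terms are optimal up to logarithmic factors. No assumption is made on the diameter, separation or distribution of the data.**

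***Index Terms*—$d_\chi$-privacy, K-means clustering, instance optimality.**

## I. Introduction

In applications such as customer segmentation, the analyst needs to know which users belong together. Local differential privacy with a small budget rules this out, because a report says little about its sender. The notion of $d_\chi$-privacy [2] hides small differences between records and lets large ones show, so a meaningful partition of the users becomes possible.

Yang, Tjuawinata and Lam [1] introduced K-means clustering in this model. Each user sends one perturbed record, and the server runs K-means on the reports. They bound the noise in a report and the displacement of the centroids, assuming that the server finds the same clusters as it would in the clear. This leaves the main question open: how good a partition can the server find, and which protocol finds it?

Running K-means on the reports can be far from optimal. On the line, put $n-\sqrt n$ users at $0$ and $\sqrt n$ users at $n^{1/8}$, and add unit Laplace noise. A threshold separates the two groups perfectly with high probability. However, 2-means gains order $n$ by splitting the noise around $0$, and only order $n^{3/4}$ by isolating the small group. It therefore returns a partition of cost order $n^{3/4}$. A worst-case analysis misses this failure, since on other datasets every protocol loses order $n$.

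We therefore seek a single protocol that is nearly optimal on every dataset $V$. Let $\mathrm{OPT}^{\rm loc}_\epsilon(V)$ be the least expected sum of squared errors (SSE) of a one-round protocol with budget $\epsilon$ that knows $V$ up to an isometry and the order of the users. Let $\mathrm{OPT}^{\rm cen}_\epsilon(V)$ be that of a trusted curator who knows $V$ up to the order alone. Our contributions are the following.

- We construct a polynomial-time one-round protocol with budget $O(\epsilon\sqrt{\log\log n})$, and $O(\epsilon)$ in any fixed dimension, such that for every $V$ and $K$,
$$\mathbb E\,\mathrm{SSE}\le O(1)\cdot \mathrm{OPT}^{\rm loc}_\epsilon(V)+O(Kd\log^3 n/\epsilon^2).$$
The reports do not depend on $K$, and on the unit cube they can be made bounded and short.
- With other parameters, the protocol has budget $O(\sqrt d\,\epsilon)$ and satisfies
$$\mathbb E\,\mathrm{SSE}\le O(1)\cdot \mathrm{OPT}^{\rm cen}_\epsilon(V)+O(K\log^3 n/\epsilon^2).$$
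For location data, trust and interaction thus gain only constant factors in budget and cost, apart from the additive term.
- We prove that no one-round protocol can improve the order of the factor $\sqrt d$, or improve either additive term by more than logarithmic factors.

The proofs rest on one quantity, which measures the cost of confusing records with their neighbours. Every competitor must pay it, because privacy forces it to behave similarly when two records are swapped. Our protocol pays little more, without knowing anything about the data in advance.

Section II gives the definitions. Section III presents and analyses the protocol, and Section IV proves the lower bounds. Section V discusses related work, and Section VI concludes.

## II. Preliminaries

### A. Problem Definition

There are $n\ge2$ users, and user $i$ holds $v_i\in\mathbb R^d$. We write $V=(v_1,\dots,v_n)$. The server must output a partition of $[n]=\{1,\dots,n\}$ into at most $K$ clusters. Norms are Euclidean, $\log$ has base 2, and $A\lesssim B$ means $A\le CB$ for a universal constant $C$.

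TABLE I. Notations

| Notation | Description |
|---|---|
| $m$ | working dimension, $\min\{d,\lceil15\log n\rceil\}$ |
| $\sigma>0$, $q\in\{1,2\}$ | parameters of the protocol |
| $X=(x_1,\dots,x_n)$ | projected and rescaled records |
| $D_{ij}$ | $\lVert x_i-x_j\rVert$ |
| $\hat D_{ij},\hat D'_{ij}$ | two independent estimates of $D_{ij}$ |
| $\psi(t)$ | $\min\{t^q,\ t\sqrt m\}$ |

We repeatedly use that $\psi$ is increasing, that $\psi(t)\ge t$ for $t\ge1$, and that $c\psi(t)\le\psi(ct)\le c^2\psi(t)$ for $c\ge1$.

### B. K-means Clustering

For a partition $\mathcal C$, let $\bar v_C$ be the mean of cluster $C$, and put

$$\mathrm{SSE}(V,\mathcal C)=\sum_{C\in\mathcal C}\sum_{i\in C}\|v_i-\bar v_C\|^2=\sum_{C\in\mathcal C}\frac1{|C|}\sum_{\{i,j\}\subseteq C}\|v_i-v_j\|^2. \tag{1}$$

Let $\mathrm{OPT}(V)$ be its minimum over partitions into at most $K$ clusters. For fixed $\mathcal C$, the quantity $\sqrt{\mathrm{SSE}(V,\mathcal C)}$ is the norm of an orthogonal projection of $V\in\mathbb R^{nd}$, so it is 1-Lipschitz in $V$. We fix a non-private $\alpha$-approximation algorithm for K-means. A constant $\alpha$ is achievable in polynomial time [3].

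### C. $d_\chi$-privacy

**Definition 1.** *A mechanism $\mathcal M$ on $\mathbb R^d$ with jointly measurable densities $p(z|v)$ is $\epsilon d_E$-private, or $\epsilon$-private for short, if $p(z|v)\le e^{\epsilon\|v-v'\|}p(z|v')$ for all $v,v',z$.*

In an $\epsilon$-private *one-round protocol*, a public random string $\omega$ is drawn, and each user $i$ independently sends $\mathcal M_{i,\omega}(v_i)$. Each $\mathcal M_{i,\omega}$ must be $\epsilon$-private for every $\omega$. The server computes the partition from $\omega$ and the reports.

An $\epsilon$-private *central algorithm* $\mathcal A$ sees $V$ and only has to satisfy
$$\Pr[\mathcal A(V)=\mathcal C]\le e^{\epsilon\sum_i\|v_i-v_i'\|}\Pr[\mathcal A(V')=\mathcal C]$$
for all $V,V',\mathcal C$. This class includes all local protocols, interactive or not.

**Definition 2.** *Consider $\inf_{\mathcal A}\sup_{V'}\mathbb E\,\mathrm{SSE}(V',\mathcal A(V'))$.*

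1. *This value is $\mathrm{OPT}^{\rm loc}_\epsilon(V)$ when $\mathcal A$ ranges over $\epsilon$-private one-round protocols, and $V'$ over reorderings of images of $V$ under isometries of $\mathbb R^d$.*
2. *It is $\mathrm{OPT}^{\rm cen}_\epsilon(V)$ when $\mathcal A$ ranges over $\epsilon$-private central algorithms, and $V'$ over reorderings of $V$.*

The competitor $\mathcal A$ is chosen separately for each $V$ and $K$, and its running time is unrestricted. Clearly $\mathrm{OPT}\le\mathrm{OPT}^{\rm cen}_\epsilon\le\mathrm{OPT}^{\rm loc}_\epsilon$.

Let $\mathrm{Lap}_k(\beta)$ be the distribution on $\mathbb R^k$ with density proportional to $e^{-\beta\|z\|}$. Adding $N\sim\mathrm{Lap}_k(\beta)$ is $\beta$-private. Since $\|N\|$ has a Gamma distribution,

$$\mathbb E\|N\|=\frac k\beta,\qquad \mathbb E\|N\|^2=\frac{k(k+1)}{\beta^2},\qquad \Pr[\|N\|\ge u]\le2^ke^{-\beta u/2}. \tag{2}$$

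**Lemma 3.** *Let $P$ consist of $k$ rows of a uniformly random orthogonal $l\times l$ matrix, let $v$ be a unit vector, and let $Y=\sqrt{l/k}\,\|Pv\|$. For $u\ge2$, both $\Pr[Y<1/u]$ and $\Pr[Y>u]$ are at most $u^{-k/3}$.*

*Proof.* The case $k=l$ is trivial. Otherwise, Dasgupta and Gupta [4, Lemma 2.2] bound $\Pr[Y^2\le s]$ for $s<1$, and $\Pr[Y^2\ge s]$ for $s>1$, by $(se^{1-s})^{k/2}$. For $s=u^{\pm2}$ with $u\ge2$, we have $se^{1-s}\le u^{-2/3}$. □

## III. Instance-optimal K-means Clustering

### A. General Construction

The server first gathers the users into groups of nearby records. It then averages a fresh report over each group, so that noise is paid for once per group. Finally, it clusters the averages.

> **Algorithm 1.** One-round K-means clustering with parameters $q,\sigma$
>
> *Public randomness:*
> 1. Draw $\Pi=\sqrt{d/m}\,P$, where $P$ consists of $m$ rows of a random orthogonal $d\times d$ matrix. Independently draw two random orthogonal $m\times m$ matrices $U,U'$.
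>
> *User side:*
>
> 2. Compute $x_i=\Pi v_i/\sigma$.
> 3. With independent noises, send a sketch of $x_i$ using $U$ (Definition 4), a second sketch using $U'$, and $u_i=x_i+N_i$, where $N_i\sim\mathrm{Lap}_m(\sqrt{m+1})$.
>
> *Server side:*
>
> 4. Form groups from the sketches by Algorithm 2.
> 5. Let $\hat x_i$ be the average of the $u_j$ over the group of $i$.
> 6. Return the partition found by the non-private algorithm on $(\hat x_1,\dots,\hat x_n)$.

In Sections III-B and III-C we condition on $\Pi$, so that $X$ is fixed.

### B. Multiscale Perturbation Mechanism

Small distances only need to be recognised with moderate confidence, for which a few coordinates suffice. Large distances need high confidence and more coordinates, but they tolerate more noise. The mechanism therefore uses one block of coordinates per scale.

**Definition 4** (Sketch)**.** *The scales are $t=1,2,4,\dots$. Put $m_t=64t^q$, and call $t$ low if $m_t\le m/2$. The low scales satisfy $\sum m_t\le m$, so we can give them disjoint blocks $P_t$ of $m_t$ rows of $U$. The sketch of $x\in\mathbb R^m$ consists of*

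$$z_t=\sqrt{m/m_t}\,P_tx+N_t,\qquad N_t\sim\mathrm{Lap}_{m_t}(32m_t/t),$$

*for each low $t$, together with $z_*=x+N_*$, where $N_*\sim\mathrm{Lap}_m(800\sqrt m)$. The noises are independent. For all other scales, $z_t$ denotes $z_*$.*

Scale $t$ *fires* for users $i,j$ if their vectors $z_t$ are at distance at least $t/4$. Let $\hat D_{ij}$ be twice the largest scale that fires, or $1$ if none does. The second sketch gives $\hat D'_{ij}$ in the same way. Put $H_{ij}=\psi(\hat D_{ij})$ and $H'_{ij}=\psi(\hat D'_{ij})$.

**Lemma 5.** *For all $i,j$, and likewise for the second sketch,*

1. $\Pr[\hat D_{ij}<D_{ij}]\le e^{-2\psi(D_{ij})}$,
2. $\mathbb E\,e^{2H_{ij}}\le9e^{2\psi(64D_{ij})}$,
3. $\mathbb E\,\hat D_{ij}^2\lesssim1+D_{ij}^2$.

*Proof.* Write $D=D_{ij}$. Call $t$ *accurate* if both users' noises at that scale have norm at most $t/16$, and the distance between their noiseless vectors lies in $[D/2,2D]$.

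At a low scale, each noise condition fails with probability at most $(2/e)^{m_t}$, by (2). Each side of the distance condition fails with probability at most $2^{-m_t/3}$, by Lemma 3. At any other scale the distance is exact and $m<128t^2$, so each noise condition fails with probability at most $2^me^{-25t\sqrt m}\le e^{-13t\sqrt m}$. In all cases,

$$\Pr[t\text{ is inaccurate}]\le4e^{-11\psi(t)}\le e^{-9\psi(t)}.$$

At an accurate scale $t\le D$, the observed distance is at least $3t/8$, so $t$ fires. At an accurate scale $t\ge32D$, it is at most $3t/16$, so $t$ does not fire.

The first claim is trivial for $D\le1$. Otherwise, apply the above to the scale with $t\le D<2t$, and use $\psi(D)\le4\psi(t)$.

Next, either $\hat D_{ij}\le\max\{1,64D\}$, or $\hat D_{ij}=2t$ for an inaccurate $t$. Hence
$$\mathbb E\,e^{2H_{ij}}\le e^{2+2\psi(64D)}+\sum_te^{8\psi(t)-9\psi(t)}\le9e^{2\psi(64D)}.$$
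In the same way, $\mathbb E\,\hat D_{ij}^2\le1+(64D)^2+\sum_t4t^2e^{-9t}$. □

### C. Grouping the Users

Each user first chooses a representative through a race of exponential clocks. Users with unusually large noise can create many spurious representatives, so a second step merges representatives. It charges $m$ for each group, which is the cost of the noise in that group's average.

> **Algorithm 2.** Grouping
>
> 1. Draw independent $T_1,\dots,T_n\sim\mathrm{Exp}(1)$. Let $f(i)=\arg\min_jT_je^{H_{ij}}$ and $w_j=|f^{-1}(j)|$.
> 2. Set $c(j,k)=0$ if $k=j$ or $T_ke^{H'_{jk}}\le T_j$. Otherwise, set $c(j,k)=(\hat D'_{jk})^2$ if $T_k<T_j$, and $c(j,k)=\infty$ if not.
> 3. For $S\subseteq[n]$, let $F(S)=\sum_{j:w_j>0}\min\{m,\ \min_{k\in S}w_jc(j,k)\}$.
> 4. Build $\emptyset=S_0\subset S_1\subset\dots\subset S_n$, each time adding an element that decreases $F$ the most. Let $S$ be the set in this sequence that minimises $m|S|+F(S)$, and let $\Gamma$ be the minimum.
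> 5. For $w_j>0$, let $g(j)$ minimise $c(j,k)$ over $k\in S$ if this gives $w_jc(j,g(j))<m$. Otherwise let $g(j)=j$.
> 6. Return the partition $\mathcal G$ of the users by the value of $g(f(i))$.

Every $j$ either joins an element of $S$ or contributes $m$ to $F(S)$. Therefore

$$m|\mathcal G|+\sum_{j:w_j>0}w_jc(j,g(j))\le\Gamma. \tag{3}$$

The next quantity links the protocol to its competitors.

**Definition 6** (Confusion cost)**.** *Let $Z_i=\sum_{k=1}^ne^{-\psi(64D_{ik})}\ge1$. A nonnegative matrix $(p_{ij})$ is admissible if its row sums are at most $1$ and*
$$p_{ij}\le6e^{-\psi(D_{ij})/4}/Z_i\quad\text{for all }i,j.$$
*The confusion cost $\mathrm{Conf}(X)$ is the maximum of $\sum_{i,j}p_{ij}D_{ij}^2$ over admissible matrices.*

**Lemma 7.** $\ \mathbb E\sum_i\|x_i-\hat x_i\|^2\lesssim\mathrm{OPT}(X)+\mathrm{Conf}(X)+K\log^3n$.

*Proof.* We proceed in four steps.

*1) The race.* Let $\hat Z_i=\sum_ke^{-H_{ik}}$ and $a_k=e^{-\psi(64D_{ik})}$. Then $\hat Z_i/Z_i$ is the average of the numbers $e^{-H_{ik}}/a_k$ with weights $a_k/Z_i$. By Jensen's inequality and Lemma 5,

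$$\mathbb E\,\hat Z_i^{-2}\le Z_i^{-2}\sum_k\frac{a_k}{Z_i}\,a_k^2\,\mathbb E\,e^{2H_{ik}}\le9Z_i^{-2}. \tag{4}$$

Given the first sketch, $f(i)=j$ with probability $e^{-H_{ij}}/\hat Z_i$. Lemma 5 gives $\mathbb E\,e^{-2H_{ij}}\le2e^{-2\psi(D_{ij})}$. By Cauchy–Schwarz, $\Pr[f(i)=j]\le3\sqrt2\,e^{-\psi(D_{ij})}/Z_i$. These probabilities form an admissible matrix, so

$$\mathbb E\sum_iD_{i,f(i)}^2\le\mathrm{Conf}(X). \tag{5}$$

*2) Merging moves users only a little.* Fix $i$, and write $j=f(i)$ and $k=g(j)$. Call $i$ *misled* if $c(j,k)<D_{jk}^2$ and $D_{ik}>2D_{ij}$. If $i$ is not misled, then $D_{ik}^2\le4D_{ij}^2+2c(j,k)$.

Now fix $k$, and let $p_{ik}$ be the probability that $i$ is misled and $g(f(i))=k$. On this event, $j\ne k$ and $D_{jk}\ge D_{ik}/2$. By the definition of $c$, we also have $T_k\le\theta_{jk}T_j$, where
$$\theta_{jk}=\begin{cases}1,&\text{if }\hat D'_{jk}<D_{jk},\\ e^{-\psi(D_{jk})},&\text{otherwise.}\end{cases}$$
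For such $j$, Lemma 5 gives $\mathbb E\,\theta_{jk}\le2e^{-\psi(D_{jk})}\le2e^{-\psi(D_{ik})/4}$.

Condition on the first sketch, on $f(i)=j$, and on the winning time $M=T_je^{H_{ij}}\ge T_j$. By memorylessness, $T_k$ is a shifted exponential variable with density at most $1$, independent of the second sketch. Thus $T_k\le\theta_{jk}T_j$ has conditional probability at most $2Me^{-\psi(D_{ik})/4}$. By (4), $\mathbb EM=\mathbb E\hat Z_i^{-1}\le3/Z_i$. Hence $(p_{ik})$ is admissible. With (3) and (5), we obtain

$$\mathbb E\sum_iD_{i,g(f(i))}^2\le5\,\mathrm{Conf}(X)+2\,\mathbb E\Gamma. \tag{6}$$

*3) The value $\Gamma$ is small.* Fix optimal centroids for $X$, and let $o_j$ be the distance from $x_j$ to the nearest one. Split each optimal cluster into cells: a *core* $\{o_j\le2^{-7}\}$ and *rings* $\{2^{s-1}<o_j\le2^s\}$ for $-6\le s\le\lceil\log m\rceil$. For a nonempty cell $Q$, let $k_Q$ be its member with the smallest clock. Let $S^*$ contain every $k_Q$, and every member $j$ of a core $Q$ with $c(j,k_Q)>0$.

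A member $j\ne k_Q$ of a core is included only if $T_j<T_{k_Q}e^{H'_{jk_Q}}$. Given $k_Q$, $T_{k_Q}$ and the second sketch, this has probability at most $T_{k_Q}e^{H'_{jk_Q}}$. We have $\mathbb ET_{k_Q}=1/|Q|$. Distances in a core are at most $1/64$, so $\mathbb E\,e^{H'_{jk}}\le3e$ for $j,k\in Q$. The clocks and the second sketch are independent. Each core therefore contributes $O(1)$ elements in expectation, and $\mathbb E|S^*|\lesssim K\log(2m)$.

We now bound the contribution to $F(S^*)$ of each $j$ with $w_j>0$.

- A core member contributes $0$.
- A member of a ring $Q$ contributes at most $w_j(\hat D'_{jk_Q})^2$. Its expectation over the second sketch is $\lesssim w_j(1+o_j^2)\lesssim w_jo_j^2$.
- Any other $j$ has $o_j>m$ and contributes at most $m\le w_jo_j^2$.

Since $o_{f(i)}\le o_i+D_{i,f(i)}$, (5) gives
$$\mathbb EF(S^*)\lesssim\mathbb E\sum_io_{f(i)}^2\lesssim\mathrm{OPT}(X)+\mathrm{Conf}(X).$$

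For every set $A$, we have $F(A)-F(S^*)\le\sum_{k\in S^*}\big(F(A)-F(A\cup\{k\})\big)$, as one checks separately for each $j$. If $S^*\ne\emptyset$, the greedy choice therefore gives $F(S_\ell)\le F(S^*)+nm\,e^{-\ell/|S^*|}$. Also $F(S_n)\le F(S^*)$. Taking $\ell=\min\{n,\lceil|S^*|\ln n\rceil\}$ yields
$$\Gamma\le F(S^*)+m(|S^*|\ln n+2),$$
which holds trivially if $S^*=\emptyset$. As $m\lesssim\log n$,

$$\mathbb E\Gamma\lesssim\mathrm{OPT}(X)+\mathrm{Conf}(X)+K\log^3n. \tag{7}$$

*4) Averaging.* The noises in the $u_i$ are independent of each other and of $\mathcal G$. They have mean zero and expected squared norm $m$. Hence
$$\mathbb E\Big[\sum_i\|x_i-\hat x_i\|^2\,\Big|\,\mathcal G\Big]=\mathrm{SSE}(X,\mathcal G)+m|\mathcal G|.$$
The first term is at most $\sum_iD_{i,g(f(i))}^2$, and the second is at most $\Gamma$. Now apply (6) and (7). □

### D. Privacy and Utility Analysis

#### 1) Privacy Analysis

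**Theorem 8.** *Algorithm 1 is $b$-private, where $b\lesssim\sqrt d/\sigma$ if $q=1$, and $b\lesssim\sqrt{d\log(2m)}/\sigma$ if $q=2$. Each user sends at most $5m$ real numbers. Apart from one call to the non-private algorithm, it uses $\mathrm{poly}(n,d)$ arithmetic operations.*

*Proof.* Fix the public matrices. Changing $x$ by a vector $h$ changes the log-density of a sketch by at most
$$800\sqrt m\,\|h\|+256\sqrt m\sum_{t\text{ low}}t^{q/2-1}\|P_th\|.$$
The blocks are orthogonal, so the sum is at most $(\sum_{t\text{ low}}t^{q-2})^{1/2}\|h\|$. Here $\sum_{t\text{ low}}t^{q-2}$ is at most $2$ for $q=1$, and at most $\log(2m)$ for $q=2$.

The log-densities of the two sketches and of $u_i$ add, and $u_i$ contributes at most $\sqrt{m+1}\,\|h\|$. Finally, the map $v\mapsto x$ is $\sqrt{d/m}/\sigma$-Lipschitz. This gives the budget. The other claims are immediate from the algorithms. □

#### 2) Utility Analysis

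We show that every competitor pays the confusion cost. We begin by showing that a private mechanism reveals little about a displacement in a random direction.

**Lemma 9.** *Let $\mathcal M$ be $\epsilon$-private on $\mathbb R^d$. Let $v$ be a fixed point plus $\mathrm{Lap}_d(\tau)$ noise, where $0<\tau\le\epsilon$, and let $\theta$ be an independent uniform unit vector. For every $\delta\ge0$,*
$$\mathbb E\,\mathrm{KL}\big(\mathcal M(v)\,\|\,\mathcal M(v+\delta\theta)\big)\le\epsilon^2\delta^2/d.$$

*Proof.* Let $\varphi$ be the density of $v$. Fix a report $z$ of positive density, and put $h(v)=\ln p(z|v)$ and $G(v)=\varphi(v)p(z|v)$. Almost everywhere, $\|\nabla h\|\le\epsilon$ and $\|\nabla G\|\le2\epsilon G$. The contribution of $z$ to the expected divergence is

$$\int G(v)\,\mathbb E_\theta[h(v)-h(v+\delta\theta)]\,dv=-\int_0^\delta\!\!\int\big\langle\nabla h(y),\,\mathbb E_\theta[\theta\,G(y-r\theta)]\big\rangle\,dy\,dr.$$

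By the divergence theorem, $\mathbb E_\theta[\theta\,G(y-r\theta)]=-\frac rd\,\mathbb E_u\nabla G(y-ru)$, where $u$ is uniform in the unit ball. The contribution is thus at most
$$\int_0^\delta\frac{2\epsilon^2r}{d}\,dr\int G=\frac{\epsilon^2\delta^2}{d}\int G.$$
Integrating over $z$ proves the claim. □

For a partition $\mathcal C$, let $\mathcal C^{ij}$ be obtained by exchanging $i$ and $j$. For a distribution $\mu$ on partitions, put
$$\kappa_{ij}(\mu)=\sum_{\mathcal C}\mu(\mathcal C)\ln\frac{\mu(\mathcal C)}{\mu(\mathcal C^{ij})}.$$

**Lemma 10.** *Let $B$ be either $\mathrm{OPT}^{\rm cen}_\epsilon(V)$ or $\mathrm{OPT}^{\rm loc}_\epsilon(V)$, and let $\xi>0$. There is a distribution $\mu$ on partitions into at most $K$ clusters with $\mathbb E_\mu\mathrm{SSE}(V,\mathcal C)\le B+\xi$ and $\kappa_{ij}(\mu)\le2\epsilon\|v_i-v_j\|$ for all $i,j$. In the local case, also $\kappa_{ij}(\mu)\le4\epsilon^2\|v_i-v_j\|^2/d$.*

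*Proof.* Take a competitor within $\xi$ of the infimum. Draw a uniform permutation $\pi$, and give record $v_{\pi(a)}$ to user $a$. In the local case, first move all records by $v\mapsto Rv+s$. Here $R$ is a uniformly random orthogonal matrix and $s\sim\mathrm{Lap}_d(\tau)$, with $\tau\le\epsilon$ so small that $\tau\max_i\|v_i\|\le\ln2$.

Apply $\pi$ to the output to obtain a partition of the record indices, and let $\mu$ be its law. Its expected cost is at most $B+\xi$.

Now run the competitor with $(i\,j)\circ\pi$ in place of $\pi$, but still relabel the output by $\pi$. Since $(i\,j)\circ\pi$ is uniform, the result has law $\mathcal C\mapsto\mu(\mathcal C^{ij})$. By convexity, $\kappa_{ij}$ is at most the expected divergence between the outputs of the two runs. Their inputs differ only in that two users exchange records $i$ and $j$. Privacy gives the first bound.

In the local case, data processing bounds the divergence by the sum of the divergences of these two users' reports, given $\pi$, $\omega$, $R$ and $s$. The direction of $R(v_j-v_i)$ is uniform. Given $R$, the density of $Rv_i+s$ is at most twice that of $s$, and likewise for $v_j$. By Lemma 9, each of the two nonnegative terms has expectation at most $2\epsilon^2\|v_i-v_j\|^2/d$. □

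Call a pair $i,j$ *near* if $\psi(D_{ij})\le16\ln n$.

**Lemma 11.** *We always have $\mathrm{Conf}(X)\lesssim n\log^2n$. If a distribution $\mu$ on partitions into at most $K$ clusters has $\kappa_{ij}(\mu)\le\psi(D_{ij})/32$ for all near pairs, then*
$$\mathrm{Conf}(X)\lesssim\mathbb E_\mu\mathrm{SSE}(X,\mathcal C)+K\log^2n.$$

*Proof.* Let $(p_{ij})$ be admissible, and write $\psi_{ij}=\psi(D_{ij})$. A pair that is not near has $p_{ij}D_{ij}^2\le6n^{-2}e^{-\psi_{ij}/8}D_{ij}^2\lesssim n^{-2}$, so all such pairs contribute $O(1)$. Near pairs have $D_{ij}\le16\ln n$, so they contribute $O(\log^2n)$ per row. This proves the first claim.

At most $2K$ indices form a singleton cluster with $\mu$-probability greater than $1/2$. Their rows contribute $O(K\log^2n)$. From now on, $i$ is any other index and $i,j$ is a near pair.

The negative part of $\ln(\mu(\mathcal C)/\mu(\mathcal C^{ij}))$ is at most $\mu(\mathcal C^{ij})/\mu(\mathcal C)$, which has mean at most $1$. So the positive part has mean at most $\kappa_{ij}+1$. Let $E_{ij}$ be the set of partitions in which $i$ is not a singleton and

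$$\mu(\mathcal C)\le e^{4+\psi_{ij}/8}\mu(\mathcal C^{ij}). \tag{8}$$

By Markov's inequality, $\mu(E_{ij})\ge1/2-1/4=1/4$. It therefore suffices to bound
$$\sum_{i,j}\ \sum_{\mathcal C\in E_{ij}}\mu(\mathcal C)\,p_{ij}D_{ij}^2.$$

Let $r_i(\mathcal C)$ be the distance from $x_i$ to the mean of its cluster, and let $L=2^{13}$. Since row sums are at most $1$, the terms with $D_{ij}\le Lr_i(\mathcal C)$ total at most $L^2\,\mathbb E_\mu\mathrm{SSE}(X,\mathcal C)$.

We charge each remaining term to $j$ in the partition $\mathcal C'=\mathcal C^{ij}$. If $i$ and $j$ share a cluster, then $\mathcal C'=\mathcal C$, and we let $y$ be the mean of that cluster. Otherwise, let $y$ be the mean of the other members of $i$'s cluster in $\mathcal C$. These are also the other members of $j$'s cluster in $\mathcal C'$. Removing a point from a cluster of size $s\ge2$ multiplies its distance to the mean by $s/(s-1)\le2$. So in both cases,
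$$\|x_i-y\|\le2D_{ij}/L,\qquad \rho:=\|x_j-y\|\le2r_j(\mathcal C').$$
Given $j$ and $\mathcal C'$, there are at most two possible points $y$, namely the mean of $j$'s cluster with and without $j$.

Fix $j,\mathcal C',y$, and let $I=\{i\in[n]:\|x_i-y\|\le2D_{ij}/L\}$. Every $i\in I$ has $\rho/2\le D_{ij}\le2\rho$. For $i,k\in I$, it follows that $D_{ik}\le8\rho/L$, and hence $64D_{ik}\le D_{ij}/8$. Consequently $Z_i\ge|I|e^{-\psi_{ij}/8}$, and admissibility gives
$$\sum_{i\in I}e^{4+\psi_{ij}/8}p_{ij}D_{ij}^2\le\sum_{i\in I}\frac{6e^4}{|I|}\cdot4\rho^2\lesssim r_j(\mathcal C')^2.$$
For each pair $i,j$, the map $\mathcal C\mapsto\mathcal C'$ is a bijection. By (8), the remaining terms total
$$\lesssim\sum_{\mathcal C'}\mu(\mathcal C')\sum_jr_j(\mathcal C')^2=\mathbb E_\mu\mathrm{SSE}(X,\mathcal C).\qquad\square$$

We can now prove the main result.

**Theorem 12** (Instance optimality)**.** *For every $n\ge2$, $d$, $K$, $\epsilon>0$ and $V\in(\mathbb R^d)^n$, the output $\hat{\mathcal C}$ of Algorithm 1 satisfies the following.*

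1. *With $q=2$ and $\sigma=\sqrt d/(128\epsilon)$, the protocol is $O(\epsilon\sqrt{\log(2m)})$-private and*
$$\mathbb E\,\mathrm{SSE}(V,\hat{\mathcal C})\lesssim\alpha\Big(\mathrm{OPT}^{\rm loc}_\epsilon(V)+\frac{Kd\log^3n}{\epsilon^2}\Big).$$
2. *With $q=1$ and $\sigma=1/(128\epsilon)$, the protocol is $O(\sqrt d\,\epsilon)$-private and*
$$\mathbb E\,\mathrm{SSE}(V,\hat{\mathcal C})\lesssim\alpha\Big(\mathrm{OPT}^{\rm cen}_\epsilon(V)+\frac{K\log^3n}{\epsilon^2}\Big).$$

*Proof.* Privacy follows from Theorem 8. Let $B$ be the relevant benchmark, and put $\eta^2=\sum_i\|x_i-\hat x_i\|^2$. Using the Lipschitz property of $\sqrt{\mathrm{SSE}}$ twice,
$$\sqrt{\mathrm{SSE}(X,\hat{\mathcal C})}\le\eta+\sqrt\alpha\big(\sqrt{\mathrm{OPT}(X)}+\eta\big).$$

Let $\gamma$ be the least number at least $2$ such that $\Pi$ expands or contracts every distance in $V$ by a factor of at most $\gamma$. By (1) and Lemma 7,

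$$\mathbb E[\mathrm{SSE}(V,\hat{\mathcal C})\mid\Pi]\lesssim\alpha\gamma^4\big(\mathrm{OPT}(V)+\sigma^2\mathrm{Conf}(X)+\sigma^2K\log^3n\big). \tag{9}$$

If $m=d$, then $\gamma=2$. Otherwise, Lemma 3 gives $\Pr[\gamma>u]\le n^2u^{-m/3}\le n^{-3}(u/2)^{-5}$ for $u\ge2$. Thus $\mathbb E[\gamma^4\mathbf 1_{\gamma>2}]\lesssim n^{-3}$. By (9) and the first claim of Lemma 11, the event $\gamma>2$ contributes $\lesssim\alpha(B+\sigma^2K\log^3n)$.

Suppose now that $\gamma=2$, so that $\|v_i-v_j\|\le2\sigma D_{ij}$. Take $\mu$ from Lemma 10 with $\xi=\sigma^2$.

- In the central case, $\kappa_{ij}\le D_{ij}/32=\psi(D_{ij})/32$.
- In the local case, $\kappa_{ij}\le\min\{D_{ij}^2,\sqrt d\,D_{ij}\}/32$. If $m=d$, this equals $\psi(D_{ij})/32$. If $m<d$, then $m>16\ln n$, so near pairs have $\psi(D_{ij})=D_{ij}^2$, and the same bound holds for them.

Lemma 11 therefore applies. Together with (1), it gives $\sigma^2\mathrm{Conf}(X)\lesssim B+\sigma^2K\log^2n$. Substituting in (9) and using $\mathrm{OPT}(V)\le B$ completes the proof. □

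**Remark 1** (A formula for the curator's optimum)**.** Define
$$\Phi_\lambda(V)=\sum_i\frac{\sum_j\|v_i-v_j\|^2e^{-\lambda\|v_i-v_j\|}}{\sum_je^{-\lambda\|v_i-v_j\|}}.$$
Then
$$\mathrm{OPT}+\Phi_{64\epsilon}\lesssim\mathrm{OPT}^{\rm cen}_\epsilon+K\log^2n/\epsilon^2,\qquad \mathrm{OPT}^{\rm cen}_\epsilon\le2\,\mathrm{OPT}+8\Phi_{\epsilon/2}.$$
For the first inequality, apply Lemmas 10 and 11 with $\psi(t)=t$, $x_i=64\epsilon v_i$ and $p_{ij}\propto e^{-D_{ij}}$. Lemma 11 does not use the dimension of $X$. For the second, hard-wire $V$ into the algorithm. Map a record $v$ to $v_j$ with probability proportional to $e^{-\epsilon\|v-v_j\|/2}$, which is $\epsilon$-private [5], and label it by the optimal centroid nearest to $v_j$.

**Remark 2** (Bounded reports and centroids)**.** On the domain $[0,1]^d$ of [1], users may round each transmitted vector to within $1/(32\sqrt n)$. The thresholds in Lemma 5 have slack $t/16$, and $\eta$ changes by less than $1$. Users may also clip coordinates at magnitude $d/\sigma+O(m+\ell)$, where $\ell=\log(nd(1+1/\sigma))$. By (2), this alters some report with probability at most $\sigma^2/(nd)$, while $\mathrm{SSE}\le nd$ always. So Theorem 12 holds with bounded reports of $O(m\ell)$ bits.

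To publish centroids as well, let each user also send $v_i$ plus $\mathrm{Lap}_d(b)$ noise, and average these reports within each cluster. This adds $b$ to the budget. By (2), measuring the cost from these centroids adds at most $Kd(d+1)/b^2$ in expectation.

## IV. Lower Bounds

**Theorem 13.** *Consider any $b$-private one-round protocol with $n\ge2K$. Let $\Delta=\sqrt d/(12b)$ and $\epsilon>0$.*

1. *If $K\ge2$, there is a dataset on which the protocol has $\mathbb E\,\mathrm{SSE}\ge n\Delta^2/10$, while $\mathrm{OPT}^{\rm cen}_\epsilon\le n\Delta^2e^{-\epsilon\Delta/2}$.*
2. *If $K\ge4$, then for every $\xi>0$ there is a dataset on which the protocol has $\mathbb E\,\mathrm{SSE}\ge K\Delta^2/48$, while $\mathrm{OPT}^{\rm cen}_\epsilon\le\mathrm{OPT}^{\rm loc}_\epsilon\le\xi$.*

By the first part, a ratio $A$ against the curator with additive error $o(n)$ requires $b\ge\epsilon\sqrt d/(24\ln(10A))$. By the second, any finite ratio against either benchmark requires additive error $\Omega(Kd/b^2)$. This matches both parts of Theorem 12 up to logarithmic factors.

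*Proof.* Let $v$ be a fixed anchor point plus $\mathrm{Lap}_d(b)$ noise, and let $v'=v+\Delta\theta$ for a uniform unit vector $\theta$. Let $\mathrm{TV}_i$ be the total variation distance between user $i$'s reports on $v$ and $v'$, averaged over $\omega$. Lemma 9 and Pinsker's inequality give

$$\mathbb E\,\mathrm{TV}_i\le\sqrt{b^2\Delta^2/(2d)}\le1/16. \tag{10}$$

*1)* Give each user $v$ or $v'$ by an independent fair coin. Given $v,v',\omega$ and the reports, the records are independent. Record $i$ has variance $s_i=\Delta^2a_i(1-a_i)$, where $a_i$ is the posterior probability of $v$. Since $\mathbb E\min\{a_i,1-a_i\}=(1-\mathbb E\,\mathrm{TV}_i)/2$, we have $\mathbb Es_i\ge15\Delta^2/64$.

By (1), a cluster $C$ has conditional expected cost at least $(1-1/|C|)\sum_{i\in C}s_i\ge\sum_{i\in C}s_i-\Delta^2/4$. Hence
$$\mathbb E\,\mathrm{SSE}\ge\Delta^2(15n/64-K/4)\ge n\Delta^2/10,$$
and this holds for some fixed dataset of this form. On that dataset, a curator can give user $i$ the label $y\in\{v,v'\}$ with probability proportional to $e^{-\epsilon\|v_i-y\|/2}$. Each label is wrong with probability at most $e^{-\epsilon\Delta/2}$, which gives the bound on the benchmark.

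*2)* Let $k=\lfloor(K-1)/3\rfloor\ge K/6$. For large $R$, create $K-k\ge3$ sites with anchors $3^lRe_1$, $l=1,\dots,K-k$. Put two users at each of $2k$ *small* sites. Place the other users exactly at the anchors of the remaining sites, leaving none empty.

By (2), (10) and Markov's inequality, each small site has a pair $v,v'$ at distance $\Delta$, with $v$ within $2d/b$ of the anchor, for which its second user has $\mathrm{TV}_i\le1/4$. Its first user holds $v$. Its second user holds $v'$ if the site is *displaced*, and $v$ otherwise. Arrange the small sites in $k$ couples, and displace one site of each couple by an independent fair coin.

For each couple, the two outcomes of the coin give the server views at total variation distance at most $1/2$. So the posterior probability $a$ that its first site is displaced satisfies $\mathbb E|a-1/2|\le1/4$. Any $k$ small sites chosen by the server thus include at least $k/2-k/4=k/4$ displaced sites in expectation.

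A partition that mixes sites costs more than $k\Delta^2$ when $R$ is large. Any other partition has only $k$ spare clusters, so it leaves at least $k$ small sites unsplit. It pays $\Delta^2/2$ for each displaced site among them. Hence $\mathbb E\,\mathrm{SSE}\ge k\Delta^2/8$ for some outcome of the coins.

For that dataset, a tailored protocol collects reports with $\mathrm{Lap}_d(\epsilon)$ noise. Distances between anchors are distinct multiples of $R$, and there are at least three sites. So if $R$ is large and all noises have norm at most $R/10$, the pairwise distances of the reports identify every user's site, under any isometry and ordering. The protocol then splits exactly the displaced sites and pays nothing. By (2), it fails with probability exponentially small in $R$, and then pays $O(R^2)$, with all other parameters fixed. Its expected cost tends to $0$ as $R\to\infty$. □

## V. Related Work

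The closest work is [1], which introduced the problem studied here, building on [2], [6]. It does not bound the cost of the returned partition. To our knowledge, no instance-optimal guarantee was known for this problem.

Under ordinary local differential privacy, the output is a set of centroids. Stemmer [7] proved that additive error of order $\sqrt n$ is necessary on the unit ball. Chang *et al.* [8] attained $K^{O(1)}\sqrt{nd}$, up to logarithms, in one round, and [9], [10] give further algorithms. Epasto *et al.* [11] obtained centroids under a distance-based privacy notion with a trusted curator. These results compare with the non-private optimum and do not release the partition, so they are not directly comparable with Theorem 12.

Koufogiannis *et al.* [12] showed that Laplace noise has the least mean squared error among additive mechanisms. Boedihardjo *et al.* [13] studied worst-case accuracy in general metric spaces. A mechanism that is optimal for every prior exists in one dimension [14], [15], but not for several counts at once [16]. In those results the decoder knows the prior, whereas our server has only the reports.

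Competing with algorithms that know the input up to a symmetry follows Afshani *et al.* [17] and Orlitsky and Suresh [18]. Several of our tools also come from earlier work:

- private random projections [19];
- separate sketches for separate distance scales [20];
- clustering by exponential shifts [21];
- ring decompositions of optimal clusters [22];
- the analysis of the greedy algorithm [23].

Lemma 11 is a dataset-dependent relative of the packing argument of Hardt and Talwar [24].

## VI. Conclusion

We gave an efficient one-round protocol that partitions users under local $d_\chi$-privacy nearly as well, on every dataset, as any protocol designed for that dataset's shape. We also showed that $\Theta(\sqrt d)$ is the budget factor needed to compete with a trusted curator. The protocol uses public randomness, and its constants are large and have not been optimised. We do not know whether the factor $\sqrt{\log\log n}$ in the first part of Theorem 12 can be removed.

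## References

[1] M. Yang, I. Tjuawinata, and K.-Y. Lam, "K-means clustering with local $d_\chi$-privacy for privacy-preserving data analysis," *IEEE Trans. Inf. Forensics Security*, 2022.

[2] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi, "Broadening the scope of differential privacy using metrics," *PETS*, 2013.

[3] T. Kanungo *et al.*, "A local search approximation algorithm for k-means clustering," *Comput. Geom.*, 2004.

[4] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Struct. Algorithms*, 2003.

[5] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[6] M. E. Andrés, N. E. Bordenabe, K. Chatzikokolakis, and C. Palamidessi, "Geo-indistinguishability: Differential privacy for location-based systems," *CCS*, 2013.

[7] U. Stemmer, "Locally private k-means clustering," *J. Mach. Learn. Res.*, 2021.

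[8] A. Chang, B. Ghazi, R. Kumar, and P. Manurangsi, "Locally private k-means in one round," *ICML*, 2021.

[9] A. Chaturvedi, M. Jones, and H. L. Nguyen, "Locally private k-means clustering with constant multiplicative approximation and near-optimal additive error," arXiv:2105.15007.

[10] M. Dupré la Tour, M. Henzinger, and D. Saulpic, "Making old things new: A unified algorithm for differentially private clustering," arXiv:2406.11649.

[11] A. Epasto, V. Mirrokni, S. Narayanan, and P. Zhong, "k-means clustering with distance-based privacy," *NeurIPS*, 2023.

[12] F. Koufogiannis, S. Han, and G. J. Pappas, "Optimality of the Laplace mechanism in differential privacy," arXiv:1504.00065.

[13] M. Boedihardjo, T. Strohmer, and R. Vershynin, "Metric geometry of the privacy-utility tradeoff," arXiv:2405.00329.

[14] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *STOC*, 2009.

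[15] N. Fernandes, A. McIver, and C. Morgan, "The Laplace mechanism has optimal utility for differential privacy over continuous queries," *LICS*, 2021.

[16] H. Brenner and K. Nissim, "Impossibility of differentially private universally optimal mechanisms," *FOCS*, 2010.

[17] P. Afshani, J. Barbay, and T. M. Chan, "Instance-optimal geometric algorithms," *J. ACM*, 2017.

[18] A. Orlitsky and A. T. Suresh, "Competitive distribution estimation: Why is Good–Turing good," *NeurIPS*, 2015.

[19] K. Kenthapadi, A. Korolova, I. Mironov, and N. Mishra, "Privacy via the Johnson–Lindenstrauss transform," *J. Privacy and Confidentiality*, 2013.

[20] E. Kushilevitz, R. Ostrovsky, and Y. Rabani, "Efficient search for approximate nearest neighbor in high dimensional spaces," *SIAM J. Comput.*, 2000.

[21] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," *SPAA*, 2013.

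[22] K. Chen, "On coresets for k-median and k-means clustering in metric and Euclidean spaces and their applications," *SIAM J. Comput.*, 2009.

[23] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, 1978.

[24] M. Hardt and K. Talwar, "On the geometry of differential privacy," *STOC*, 2010.
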